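# Global Flatness as Volume: The Implicit Regularizer of FedNSAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware methods in federated learning (FL) are designed to reach flat minima of the global loss, but their convergence guarantees concern the gradient norm. We determine which minimum **FedNSAM** selects when its learning rate and radius are small and its momentum is close to one. Nesterov extrapolation and the normalized perturbation together give every curved direction of the global loss the same energy. As a result, FedNSAM follows a damped second-order flow that minimizes the **log-determinant of the global Hessian** along the minima, and so maximizes the volume of the global basin. We prove this for analytic non-convex losses with generic spectrum and heterogeneous interpolating clients, from almost every initial state near the minima. With all gradients evaluated within $O(\delta)$ of the current minimum, flattening takes $O(1/\delta)$ rounds, against $\Omega(1/\delta^2)$ for FedSAM. For clients that do not interpolate, we derive the exact limit dynamics, in which local steps push the **flatness distance** upward.

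## 1 Introduction

An overparameterized model fits the data of all clients on a manifold of parameters, and the training algorithm decides which point is returned. FedSAM [3, 4] tries to select a flat point by running sharpness-aware minimization (SAM) [2] on each client. Liu et al. [1] observed that flat local models can average to a sharp global model. They measured the disagreement by a flatness distance and proposed FedNSAM, which uses the global momentum for both extrapolation and perturbation. Their aim was to align the flat regions of the clients and to accelerate SAM.

Their theorems bound the gradient norm and the spread of the local models. Both quantities vanish at every interpolating minimum, however sharp. This leaves open whether FedNSAM makes the global loss flatter, and in what sense.

One would expect it to reduce the top Hessian eigenvalue, as full-batch SAM does, since the momentum is meant to estimate the global gradient. We show that at high momentum it reduces the product of all nonzero eigenvalues. This product measures flatness by volume, as Hochreiter and Schmidhuber originally proposed [15]. To our knowledge, no deterministic method with one gradient per step was known to minimize it, and no federated SAM method was known to have a specific global sharpness as its implicit regularizer.

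**Contributions.**

- We prove that FedNSAM converges to an explicit accelerated flow on the log-determinant of the global Hessian (Theorem 1). The result allows any fixed number of local steps, client sampling and stochastic gradients.
- We show that this regularizer is the sum of its local counterparts and a term that rewards aligned flat regions (Proposition 3). We also prove a quadratic speedup over FedSAM (Corollary 1 and Proposition 2).
- We find the limit dynamics without interpolation (Theorem 2). The ratio of the flatness distance to $\rho^2$ sets the strength of client drift relative to flattening.

## 2 Related work

**• Flatness in FL.** FedSAM [3], FedLESAM [5], FedNSAM [1] and FedVSSAM [6] have stationarity guarantees, which do not identify the selected minimum. Gu et al. [8] derive the slow dynamics of local SGD with identically distributed data. Lim et al. [7] show by a one-round expansion that FedAvg increases gradient dissimilarity. The client-drift term in Theorem 2 is their dispersion term.

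**• Implicit Sharpness Reduction.** Full-batch SAM reduces the top eigenvalue [9, 10], as do the Polyak-type steps of [12]. Single-sample SAM, label noise and random perturbations reduce the trace [10, 11, 18]. Momentum speeds up the label-noise drift [13]. Momentum-SAM [14] also perturbs along the momentum, but with the sign opposite to that of FedNSAM.

**• Determinant Sharpness.** The Hessian determinant gives the Occam factor of Bayesian learning [16] and the Fixman potential of constrained mechanics [19]. Isotropic noise produces a log-determinant drift together with a diffusion of the same order [18], so the iterates keep wandering along the minima. Det-SAM [17] targets the determinant explicitly with extra gradient evaluations. Its guarantee concerns near-minimizers of a regularized objective, not the iterates.

**• Proof Techniques.** Nesterov extrapolation is known to act as Hessian damping [20], and speed-dependent friction is the principle of thermostats [21]. We use ideas from the homogenization of stiff systems [22], from the averaging theory of Anosov and Neishtadt [23], and from the logarithmic Lyapunov functions of population dynamics [24]. We prove the averaging result that we need, because our horizon contains unboundedly many relaxation times.

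## 3 Rethinking Flatness in FL

### 3.1 FL Problem Setup

The global loss is $F(\theta)=\mathbb E_iF_i(\theta)$ on $\mathbb R^d$, where $i$ ranges over a population of clients. The usual case is the average over $N$ clients. We study the late phase of training, near a manifold $M$ of minima of $F$. We write $\operatorname{grad}$ for the gradient along $M$ and $\nabla_\tau$ for the covariant derivative along a curve in $M$.

### 3.2 Flatness Searching in FL: FedNSAM

**Algorithm 1 (FedNSAM [1]).** Round $t$ starts from the model $\theta^t$ and the momentum $m^t$.

1. Each client sets $\theta_{i,0}=\theta^t$ and, for $k=0,\dots,K-1$, computes
$$\theta_{i,k+1}=\theta_{i,k}-\eta\nabla F_i\Big(\theta_{i,k}+\lambda m^t-\rho\frac{m^t}{\|m^t\|}\Big).$$
2. The server computes $\Delta^t=\mathbb E_i[\theta_{i,K}-\theta^t]$.
3. It sets $m^{t+1}=\lambda m^t+\Delta^t$ and $\theta^{t+1}=\theta^t+m^{t+1}$.

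The flatness distance of [1] is $\Delta_{\mathcal D}=\mathbb E_i\|\theta_{i,K}-\mathbb E_{i'}\theta_{i',K}\|^2$. Throughout, $K\ge1$ and $\gamma>0$ are fixed, and
$$s=\eta K,\qquad \delta=\rho/\sqrt s,\qquad \lambda=1-\gamma\rho .$$

### 3.3 Volume Sharpness

**Definition 1 (Volume sharpness).** *Let $h_1,\dots,h_r$ be the nonzero eigenvalues of $H=\nabla^2F(p)$ at $p\in M$. The volume sharpness is*
$$\Lambda(p)=\sum_{j=1}^r\log h_j(p).$$

The normal cross-section at $p$ of a thin sublevel set of $F$ has volume proportional to $e^{-\Lambda(p)/2}$, to leading order.

### 3.4 Discussion

The mechanism can be described informally as follows. The two offsets in Algorithm 1 sum to $(\lambda-\rho/\|m\|)m$, which adds $(\lambda-\rho/\|m\|)Hm$ to the gradient. This term removes energy when $\|m\|>\rho/\lambda$ and supplies energy otherwise, so the model keeps oscillating around $M$.

In the $j$-th eigendirection both effects are proportional to $h_j$, so their balance does not depend on $h_j$. All directions therefore settle at the same energy $a$. The mean squared displacement in direction $j$ is then proportional to $a/h_j$. Through the third derivative of $F$, it pushes the model along $-(a/h_j)\operatorname{grad}h_j$. These forces sum to $-a\operatorname{grad}\Lambda$.

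## 4 Theoretical Analysis

**Assumption 1** *(Smoothness). $F$ is real analytic. The $F_i$ are smooth, with derivatives of each order locally bounded uniformly in $i$.*

**Assumption 2** *(Manifold of minima). $M$ is a connected embedded analytic submanifold of dimension $n\ge2$ and codimension $r\ge1$. On $M$, $\nabla F=0$ and $H$ has positive eigenvalues $h_1>\dots>h_r$. With $\omega_j=\sqrt{h_j}$, no function $q\cdot\omega$ with $q\in\mathbb Z^r\setminus\{0\}$ vanishes identically on $M$.*

**Assumption 3** *(Interpolation). $\nabla F_i=0$ on $M$ for all $i$.*

The manifold need not be closed, and the resonant points, where some $q\cdot\omega=0$, may be dense in it. We assume no similarity between the clients' Hessians. For least squares, Assumption 2 holds generically.

**Proposition 1.** *Let $F=\frac12\sum_{l=1}^rc_l\varrho_l(\theta)^2$ with analytic residuals $\varrho_l$ and $d\ge r+2$. Let $M_0$ be the set where $\varrho=0$ and $D\varrho$ has rank $r$. For almost all sample weights $c\in(0,\infty)^r$, almost every point of $M_0$ lies in an open subset of $M_0$ that satisfies Assumption 2.*

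We start from $\theta^0=p_0+\delta\xi_0$ and $m^0=\rho v_0$, where $p_0\in M$ and $\xi_0$ is normal to $M$. Let $w_0$ be the tangential part of $v_0$, and let $e_j$ be unit eigenvectors for the $h_j$. We require positive initial energies,
$$a_{0,j}=(e_j\cdot v_0)^2+h_j(e_j\cdot\xi_0)^2>0 .$$
For example, one may take $\xi_0=0$ and draw $v_0$ uniformly from the unit ball.

Let $\langle\cdot\rangle$ denote the mean over independent uniform angles $\varphi_1,\dots,\varphi_r$. For $a\in(0,\infty)^r$ and $u\in\mathbb R$, define
$$X=\sum_la_l\cos^2\varphi_l,\qquad f(X)=\frac1{\sqrt{u^2+X}}-1,\qquad g_j(a,u)=\big\langle2\cos^2\varphi_j\,f(X)\big\rangle. \tag{1}$$
By Lemma 1, for $|u|<1$ there is a unique $a_*(u)>0$ with $g(a_*\mathbf 1,u)=0$. The coefficient $\mu=a_*/4$ satisfies
$$\frac{1-u^2}{2r+1}\le\mu(u)\le\frac{1-u^2}{2r}. \tag{2}$$

### 4.1 Convergence Results

**Theorem 1 (Implicit regularizer of FedNSAM).** *Let Assumptions 1–3 hold, and let $p(\tau)\in M$ solve*
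$$\nabla_\tau\dot p=-\gamma\dot p-\mu(\|\dot p\|)\operatorname{grad}\Lambda(p),\qquad p(0)=p_0,\quad\dot p(0)=w_0. \tag{3}$$
*For almost every $(p_0,w_0)$ with $\|w_0\|<1$, and every $T$ in the interval of existence,*
$$\max_{t\le T/\rho}\|\theta^t-p(\rho t)\|\to0,\qquad\max_{t\le T/\rho}\operatorname{dist}(\theta^t,M)=O(\delta)$$
*as $s\to0$ and $\rho/s\to0$, at any rates.*

*The same holds on an event of probability tending to one if each round averages $S$ independently drawn clients, with $S/\log(1/\rho)\to\infty$. These clients may use fresh unbiased sample losses that satisfy the derivative bounds of Assumption 1 and are stationary on $M$.*

Equation (3) depends only on the global loss. It is the same for every $K$ and every division of the data among clients.

**Corollary 1 (Convergence to a flat minimum).** *In Theorem 1, suppose that the component $\Omega$ of*
$$\Big\{p\in M:\ \Lambda(p)\le\Lambda(p_0)+(r+\tfrac12)\log\tfrac1{1-\|w_0\|^2}\Big\}$$
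*containing $p_0$ is compact. Then $p(\tau)$ stays in $\Omega$ for all time, and $\operatorname{grad}\Lambda(p(\tau))\to0$.*

*If $\Omega$ contains only one critical point $p^\star$, then $p^\star$ minimizes $\Lambda$ on $\Omega$. For each $\beta>0$ there are then $T,s_0,\alpha_0>0$ such that, under full participation with exact gradients, $\|\theta^{\lfloor T/\rho\rfloor}-p^\star\|\le\beta$ whenever $s\le s_0$ and $\rho\le\alpha_0s$.*

Fix $s=s_0$ and let $\rho\to0$. The flat minimum is reached to tolerance $\beta$ in $O(1/\delta)$ rounds, and every gradient is evaluated within $O(\delta)$ of the current nearest minimum. Methods without momentum are quadratically slower under the same constraint.

**Proposition 2 (Acceleration).** *Let Assumptions 1–3 hold and $s\le1$. Let $p$ be the point of $M$ nearest to $\theta$, restricted to a compact set. Suppose that a round has the form $\theta^+=\theta-\eta\sum_{k<K}\mathbb E_i\nabla F_i(y_{i,k})$, with $\theta$ and all $y_{i,k}$ within $O(\delta)$ of $p$. Then the nearest point moves by $O(s\delta^2)$.*

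Under this constraint, FedAvg, FedSAM and FedLESAM need $\Omega(1/\delta^2)$ rounds to move a fixed distance along $M$.

### 4.2 Consistency of Local and Global Flatness

**Proposition 3.** *Suppose that the Hessians of $N$ clients at $p$ are positive semidefinite and that their ranks sum to $r$. Let $\Lambda_i$ be their volume sharpnesses, let $U_i$ be orthonormal bases of their ranges, and put $U=[U_1,\dots,U_N]$. Then*
$$\Lambda=\sum_{i=1}^N\Lambda_i+\log\det(U^\top U)-r\log N. \tag{4}$$

The rank condition holds in the setting of Proposition 1 when the clients hold disjoint samples. The middle term of (4) is largest, and equal to zero, when the clients' curved directions are mutually orthogonal. For two clients it equals $\sum_l\log\sin^2\vartheta_l$, where the $\vartheta_l$ are the principal angles between the two ranges.

The regularizer therefore rewards both flat local losses and small angles between the clients' flat regions. This gives a precise form to the alignment pictured in [1].

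### 4.3 Flatness Distance Analysis

We now drop interpolation. Put $V=\mathbb E_i\|\nabla F_i\|^2$ and $\kappa=(K-1)/(4K)$.

**Theorem 2 (Disagreeing clients).** *Let Assumptions 1–2 hold, with full participation and exact gradients. Let $(p,w,a)$ solve*
$$\begin{aligned}
\dot p&=w,\\
\nabla_\tau w&=-\gamma w-\frac14\sum_ja_j\operatorname{grad}\log h_j+\frac\kappa{\alpha^2}\operatorname{grad}V,\\
\dot a_j&=a_j\Big(\frac{h_j}\alpha\,g_j(a,\|w\|)-\gamma+\frac12\,w\cdot\operatorname{grad}\log h_j\Big),
\end{aligned}\tag{5}$$
*where $\alpha>0$. For almost every $(p_0,w_0,a_0)$ and every $T$ in the interval of existence,*
$$\theta^t-p(\rho t)\to0,\qquad\frac{\Delta_{\mathcal D}^t}{\rho^2}-\frac{V(p(\rho t))}{\alpha^2}\to0,$$
*uniformly in $t\le T/\rho$, as $s\to0$ and $\rho/s\to\alpha$.*

The last force in the equation for $w$ is the gradient of the limit of $\kappa\Delta_{\mathcal D}/\rho^2$, and it points uphill. So in this regime FedNSAM does not remove client drift: for $K\ge2$, local steps push toward a larger flatness distance. This force competes with flattening when $\Delta_{\mathcal D}$ is of order $\rho^2$.

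## 5 An Example

Let $\theta=(x,y)\in\mathbb R^2\times\mathbb R^3$, fix $0<\vartheta_0<\pi/4$, and put $\vartheta(x)=\vartheta_0+(\frac\pi4-\vartheta_0)\frac{\|x\|^2}{1+\|x\|^2}$. Take three clients,
$$F_1=6y_3^2,\qquad F_{2,3}=\tfrac32\,(y_1\cos\vartheta\pm y_2\sin\vartheta)^2 .$$
On $M=\{y=0\}$ the nonzero global eigenvalues are $4$, $2\cos^2\vartheta$ and $2\sin^2\vartheta$. Their square roots are linearly independent functions, so Assumptions 1–3 hold.

Each client's Hessian spectrum is constant on $M$. So are the global trace, the global top eigenvalue and $V$. None of these quantities distinguishes between the minima.

However, $\Lambda=\log(4\sin^22\vartheta)$ increases with $\|x\|$ and has the single critical point $x=0$. For almost every $(x_0,w_0)$ with $w_0$ small enough, Corollary 1 shows that FedNSAM approaches this point. The cross-section of the global basin grows by the factor $\sin2\vartheta(x_0)/\sin2\vartheta_0$, which is arbitrarily large for small $\vartheta_0$.

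## 6 Conclusion

At high momentum, FedNSAM seeks global flatness in the sense of basin volume, using one gradient per local step. Its regularizer rewards alignment between clients, and it moves along the minima quadratically faster than FedSAM.

The results are asymptotic and concern the late phase of training. They require a generic nonzero momentum at the start of that phase, and they hold while the positive eigenvalues remain distinct. They do not cover a fixed momentum such as the value $0.85$ used in [1], or the regime $\eta K\lesssim(1-\lambda)^2$ of its convergence theorem. We make no claim about test error.

## References

[1] J. Liu, F. Shang, Y. Tian, H. Liu, Y. Liu. Consistency of local and global flatness for federated learning. ACM MM, 2025. arXiv:2602.23827.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

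[3] Z. Qu et al. Generalized federated learning via sharpness aware minimization. ICML, 2022.

[4] D. Caldarola, B. Caputo, M. Ciccone. Improving generalization in federated learning by seeking flat minima. ECCV, 2022.

[5] Z. Fan et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. ICML, 2024.

[6] B. Xiao et al. FedVSSAM: Mitigating flatness incompatibility in sharpness-aware federated learning. arXiv:2605.09144.

[7] J. Lim, S. Kim, S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139.

[8] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.

[9] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization. JMLR, 2023.

[10] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.

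[11] K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.

[12] F. Caporali, J. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.

[13] A. Cowsik, T. Can, P. Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400.

[14] M. Becker, F. Altrock, B. Risse. Momentum-SAM: Sharpness aware minimization without computational overhead. arXiv:2401.12033.

[15] S. Hochreiter, J. Schmidhuber. Flat minima. Neural Computation, 1997.

[16] D. MacKay. A practical Bayesian framework for backpropagation networks. Neural Computation, 1992.

[17] B. Tahmasebi et al. A universal class of sharpness-aware minimization algorithms. arXiv:2406.03682.

[18] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

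[19] M. Fixman. Classical statistical mechanics of constraints. PNAS, 1974.

[20] B. Shi, S. Du, M. Jordan, W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program., 2022.

[21] H. Berendsen et al. Molecular dynamics with coupling to an external bath. J. Chem. Phys., 1984.

[22] F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems.* Springer, 1998.

[23] V. Arnold, V. Kozlov, A. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics.* Springer, 2006.

[24] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge, 1998.

[25] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J., 1996.

[26] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

## Appendix A: Basic Notation

Regime I is the setting of Theorem 1, and Regime II is that of Theorem 2. Sampling is treated at the end of the proof of Theorem 1. Put $\varepsilon=\sqrt s$. In both regimes $\rho=\varepsilon\delta=O(s)$ and $\delta=O(\varepsilon)$. Put $\psi=0$ in Regime I and $\psi=\kappa\alpha^{-2}\nabla V$ in Regime II.

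Let $\pi$ be the nearest-point projection onto $M$ and $P(p)$ the tangent projector, so that $D\pi=P$ on $M$. We describe a state $(\theta,m)$ by
$$p=\pi(\theta),\quad\xi=\frac{\theta-p}\delta,\quad v=\frac m\rho,\quad w=Pv,\quad\xi_j=e_j\cdot\xi,\quad v_j=e_j\cdot v,$$
$$A_j=v_j+\mathrm i\,\omega_j\xi_j,\qquad\varphi_j=\arg A_j,\qquad a_j=v_j^2+h_j\xi_j^2-\varepsilon h_j\xi_jv_j .$$
Geometric quantities are evaluated at $p$, and $u=\|w\|$ in (1). The signs of the $e_j$ are continued along the trajectory. A change of sign shifts $\varphi_j$ by a half-turn and affects no estimate.

A state is *regular* if $(p,w,a)$ lies in a fixed compact set on which $w\ne0$ and all $a_j>0$. All $O$ and $o$ terms are uniform over regular states. For such states $a_j=|A_j|^2+o(1)$, so
$$v=w+\sum_j\sqrt{a_j}\cos\varphi_j\,e_j+o(1),\qquad\xi=\sum_j\frac{\sqrt{a_j}}{\omega_j}\sin\varphi_j\,e_j+o(1). \tag{6}$$
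A superscript $+$ denotes the next round. Finally, put $\bar X=\frac12\sum_ja_j$ and $\chi(X)=Xf(X)$. Direct calculation gives
$$\langle X\rangle=\bar X,\qquad\langle2\cos^2\varphi_j\,X\rangle=\bar X+\frac{a_j}4,\qquad\langle(X-\bar X)^2\rangle=\frac{\|a\|^2}8, \tag{7}$$
$$f''>0,\qquad\chi''(X)=-\tfrac14(u^2+X)^{-3/2}-\tfrac34u^2(u^2+X)^{-5/2}. \tag{8}$$

## Appendix B: Main Lemmas

**Lemma 1 (Equipartition).** *The map $g$ is $C^1$. For $|u|<1$, the root $a_*(u)$ exists, is unique, is $C^1$ and satisfies (2). On compact subsets of $(0,\infty)^r\times(-1,1)$, for some $c>0$,*
$$\sum_j(a_j-a_*)\,g_j(a,u)\le-c\,\|a-a_*\mathbf 1\|^2. \tag{9}$$

*Proof.* Put $Z=u^2+X$. Then
$$\partial_{a_l}g_j=-\langle\cos^2\varphi_j\cos^2\varphi_l\,Z^{-3/2}\rangle,\qquad\partial_ug_j=-\langle2u\cos^2\varphi_j\,Z^{-3/2}\rangle .$$
The integrands are locally bounded because $a_j\cos^2\varphi_j\le Z$ and $u^2\le Z$. So $g$ is $C^1$ by dominated convergence. For $b\in\mathbb R^r$,
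$$b^\top(\partial_ag)\,b=-\Big\langle\Big(\sum_jb_j\cos^2\varphi_j\Big)^2Z^{-3/2}\Big\rangle\le-\frac{\|b\|^2}{8\max_\varphi Z^{3/2}}. \tag{10}$$

By (7), (8) and Jensen's inequality, $g_j\ge f(\bar X+a_j/4)$ and $\frac12\sum_ja_jg_j=\langle\chi(X)\rangle\le\bar Xf(\bar X)$. At $a=x\mathbf 1$ all $g_j$ coincide, so
$$f\big((2r+1)x/4\big)\le g_j\le f(rx/2).$$
Since $f(X)$ has the sign of $1-u^2-X$, a root exists in the range given by (2). Inequality (10) gives uniqueness and, with the implicit function theorem, regularity. Integrating (10) along the segment from $a_*\mathbf 1$ to $a$ gives (9). ∎

In particular, the vector fields of (3) and (5) are locally Lipschitz.

**Lemma 2 (One round).** *At a regular state,*
$$\begin{aligned}
p^+-p&=\rho w+o(\rho),\\
w^+-w&=\rho B_0+o(\rho),\\
a_j^+-a_j&=2s\,h_ja_j\cos^2\varphi_j\,f(X)+\rho B_j+o(s),\\
A_j^+&=e^{\mathrm i\varepsilon\omega_j}A_j+o(\varepsilon).
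\end{aligned}\tag{11}$$
*Here $B_0,\dots,B_r$ are smooth functions of $(p,w,a,\varphi)$, with*
$$\langle B_0\rangle=DP[w]w-\gamma w-\frac14\sum_ja_j\operatorname{grad}\log h_j+P\psi,\qquad\langle B_j\rangle=a_j\Big(\frac{Dh_j[w]}{2h_j}-\gamma\Big). \tag{12}$$

*Proof.* The offset is constant within a round. So the query points $y_k$ of client $i$ run gradient descent on $F_i$ from
$$x=p+\delta\xi+\rho\,(\lambda-1/\|v\|)\,v .$$

In Regime I, differentiating $\nabla F_i=0$ along $M$ gives $P\nabla^2F_i(p)=0$. Hence $\nabla F_i$ and $P\nabla^2F_i$ are $O(\delta)$ within $O(\delta)$ of $p$, and $y_k-x=O(s\delta)$. It follows that $\Delta+s\nabla F(x)$ is $O(s^2\delta)$, with tangential part $O(s^2\delta^2)$. After division by $\rho$, these errors are $O(s\varepsilon)$ and $O(s\rho)$.

In Regime II, $y_k=x-k\eta\nabla F_i(x)+O(s^2)$. Summing over $k$ gives
$$\Delta=-s\nabla F(x)+\eta^2\binom K2\mathbb E_i[\nabla^2F_i\nabla F_i](x)+O(s^3)=-s\nabla F(x)+\rho^2\psi+o(\rho^2).$$

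In both regimes, Taylor expansion at $p$ gives
$$\frac s\rho\nabla F(x)=\varepsilon H\xi+s\Big(1-\frac1{\|v\|}\Big)Hv+\frac\rho2\nabla^3F[\xi,\xi]+O(\rho\varepsilon).$$
With $\Phi=\psi-\gamma v-\frac12\nabla^3F[\xi,\xi]$, we obtain
$$v^+=v-\varepsilon H\xi+s\Big(\frac1{\|v\|}-1\Big)Hv+\rho\Phi+E,\qquad E=o(s),\quad PE=o(\rho). \tag{13}$$

*Tangential part.* Since $PH=0$, we have $Pv^+=w+\rho P\Phi+o(\rho)$. Also $v^+=v+O(\varepsilon)$ and $D\pi(\theta)=P+O(\delta)$. Thus $p^+=\pi(\theta+\rho v^+)=p+\rho w+o(\rho)$. Expanding $w^+=P(p^+)v^+$ gives the second line of (11), with $B_0=DP[w]v+P\Phi$.

*Normal part.* We have $\delta\xi^+=\delta\xi+\rho v^+-(p^+-p)$ and $e_j(p^+)\cdot(p^+-p)=O(\rho^2)$. Together with (13), this gives
$$\begin{aligned}
v_j^+&=v_j-\varepsilon h_j\xi_j+sh_jv_j(1/\|v\|-1)+\rho\,(De_j[w]\cdot v+e_j\cdot\Phi)+o(s),\\
\xi_j^+&=\xi_j+\varepsilon(v_j-\varepsilon h_j\xi_j)+\rho\,De_j[w]\cdot\xi+o(s).
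\end{aligned}$$
The last line of (11) follows.

For fixed $h$, the scalar map $v'=v-\varepsilon h\xi$, $\xi'=\xi+\varepsilon v'$ preserves $v^2+h\xi^2-\varepsilon h\xi v$ exactly. The remaining increments are $O(s)$, and $h_j^+-h_j=\rho Dh_j[w]+o(\rho)$. Therefore
$$a_j^+-a_j=2sh_jv_j^2(1/\|v\|-1)+\rho B_j+o(s),$$
$$B_j=Dh_j[w]\,\xi_j^2+2h_j\xi_j\,De_j[w]\cdot\xi+2v_j\,(De_j[w]\cdot v+e_j\cdot\Phi).$$
Substituting the leading terms of (6) gives the third line of (11) and makes each $B$ a function of $(p,w,a,\varphi)$.

*Means.* Monomials of odd degree in $(v_j,\xi_j)_j$ have mean zero. The only nonzero quadratic means are $\langle v_j^2\rangle=h_j\langle\xi_j^2\rangle=a_j/2$. Finally, $De_j[w]\cdot e_j=0$ and $P\nabla^3F[e_j,e_j]=\operatorname{grad}h_j$. These facts give (12). ∎

For a curve in $M$ with velocity $w$, we have $\dot w=DP[w]w+\nabla_\tau w$. So the first term of $\langle B_0\rangle$ is the one absorbed by the covariant derivative.

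**Lemma 3 (Averaging).** *Let $G(p,w,a,\varphi)$ and its $\varphi$-derivatives of all orders be continuous.*

*(i) Fix $L>0$, and call $\ell=\lfloor L/\varepsilon\rfloor$ consecutive regular states a window. The average of $G$ over a window is $\langle G\rangle_L+o(1)$, where*
$$\langle G\rangle_L=\frac1L\int_0^LG(p,w,a,\varphi+\sigma\omega(p))\,d\sigma$$
*is evaluated at its first state.*

*(ii) Suppose that the states with $t<\tau_1/\rho$ are regular and that $p^{\lfloor\tau/\rho\rfloor}\to\tilde p(\tau)$ uniformly on $[0,\tau_1]$. Then*
$$\limsup\Big|\rho\sum_{t<\tau_1/\rho}(G-\langle G\rangle)\Big|\le C_G\int_0^{\tau_1}R(\tilde p(\tau))\,d\tau,\qquad R(p)=\sum_{q\ne0:\ q\cdot\omega(p)=0}|q|^{-3r-3}.$$

*Proof.* Over a window, $(p,w,a)$ changes by $O(s\ell)=o(1)$. By (11), after $t\le\ell$ rounds $A_j$ equals $e^{\mathrm it\varepsilon\omega_j}$ times its initial value, up to $o(1)$. Part (i) is then a Riemann sum approximation.

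The Fourier coefficients of $G$ in $\varphi$ are $O(|q|^{-3r-3})$, uniformly over regular states. Hence
$$|\langle G\rangle_L-\langle G\rangle|\le C_GR_L(p),\qquad R_L(p)=\sum_{q\ne0}|q|^{-3r-3}\min\Big\{1,\frac2{L|q\cdot\omega(p)|}\Big\}.$$
Split the sum in (ii) into windows and one incomplete window, which contributes $o(1)$ because $\rho\ell\to0$. Since $R_L$ is continuous, the limit superior is at most $C_G\int R_L(\tilde p)\,d\tau$. As $L\to\infty$, $R_L$ decreases to $R$, and dominated convergence proves (ii). ∎

In Regime I, crossing one resonance can take many relaxation times of the energies, and the torus mean is not valid during the crossing. The next lemma shows that no direction loses its energy meanwhile. It uses only that the frequencies are positive and distinct.

**Lemma 4 (Persistence).** *In Regime I, let $\mathcal U$ be a compact set of pairs $(p,w)$ with $0<u_0\le\|w\|\le u_1<1$. There are constants $0<a_-<a_+$, depending only on $\mathcal U$ and the initial data, such that for small $s$ and $\rho/s$, $a^t\in[a_-,a_+]^r$ as long as $(p^t,w^t)$ remains in $\mathcal U$.*

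*Proof.* Let $h_{\min}$ and $h_{\max}$ bound the $h_j$ on $\mathcal U$. Put $X_0=1-\|w\|^2$ and
$$Q=\sum_j\frac{a_j}{2h_j},\qquad Y_j=Q-\frac{X_0}{h_j}\log a_j .$$
The *rate* of a quantity is its change across a window divided by $s\ell$.

Consider a window in which $a$ stays in some box $[a_-,a_+]^r$. Since $\rho=o(s)$, Lemmas 2 and 3(i) show that $Q$ has rate $\langle\chi(X)\rangle_L+o(1)$. Likewise, $h_j^{-1}\log a_j$ has rate $\langle2\cos^2\varphi_jf(X)\rangle_L+o(1)$, and $X_0$ has rate $o(1)$.

The nonconstant terms of $\cos^2\varphi_j$ and $\cos^2\varphi_j\cos^2\varphi_l$ have frequencies of the form $2\omega_j$, $4\omega_j$ or $2(\omega_j\pm\omega_l)$ with $j\ne l$. These are bounded away from zero on $\mathcal U$. So $\langle2\cos^2\varphi_j\rangle_L=1+O(1/L)$, and (7) holds for $\langle\cdot\rangle_L$ up to $O(1/L)$, even at resonant points.

Bound $f$ below by its tangent at $\bar X$, using $|f'|\le1/(2u_0^3)$. Bound $\chi$ above by Taylor's formula, using $\chi''\le-\frac14(1+2\bar X)^{-3/2}$ on $[0,2\bar X]$. With $\mathrm{err}=O(1/L)+o(1)$, we get
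$$\operatorname{rate}(Q)\le\bar Xf(\bar X)-\frac{\|a\|^2}{64(1+2\bar X)^{3/2}}+\mathrm{err}, \tag{14}$$
$$\operatorname{rate}\Big(\frac{\log a_j}{h_j}\Big)\ge f(\bar X)-\frac{a_j}{8u_0^3}-\mathrm{err}. \tag{15}$$
Only $\mathrm{err}$ depends on the box, which we now choose. Below, $Q^0$ and $Y_j^0$ are the limiting initial values.

*Upper bound.* If $Q\ge4/h_{\min}$, then $\bar X\ge4$ and $\bar Xf(\bar X)\le\sqrt{\bar X}-\bar X\le-2$. Put $Q_+=1+\max\{Q^0,4/h_{\min}\}$ and $a_+=2h_{\max}Q_++1$.

*Lower bound.* By (14) and (15),
$$\operatorname{rate}(Y_j)\le-\Big[(X_0-\bar X)f(\bar X)+\frac{\|a\|^2}{64(1+2\bar X)^{3/2}}\Big]+\frac{a_j}{8u_0^3}+2\,\mathrm{err}.$$
Both terms in the bracket are nonnegative. The first vanishes only at $\bar X=X_0>0$, and the second only at $a=0$. So the bracket is at least some $c_1>0$ on $\mathcal U\times[0,a_+]^r$. If $a_j\le4c_1u_0^3$, the rate of $Y_j$ is at most $-c_1/2+2\,\mathrm{err}$.

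Choose $Y_+>0$ to exceed by at least one every $Y_j^0$, and every value of $Y_j$ on $\mathcal U\times[0,a_+]^r$ with $a_j\ge4c_1u_0^3$. Since $Q\ge0$, the inequality $Y_j\le Y_+$ implies
$$a_j\ge\exp\big(-h_{\max}Y_+/(1-u_1^2)\big)=:2a_- .$$

*Conclusion.* With this box fixed, take $L$ large and then $s$ and $\rho/s$ small, so that $\mathrm{err}<\min\{1,c_1/4\}$. Before the first exit from the box, $Q$ decreases across each window that starts with $Q>Q_+-1$. Similarly, $Y_j$ decreases across each window that starts with $Y_j>Y_+-1$. Within a window they change by $o(1)$. Thus $Q\le Q_+$ and $Y_j\le Y_+$ up to and including the exit round. These bounds place $a$ strictly inside the box, so there is no exit. ∎

For $q\ne0$, let $\mathcal Z_q=\{p:q\cdot\omega(p)=0\}$. Let $\Gamma_q$ consist of the pairs $(p,w)$ with $p\in\mathcal Z_q$ and $w$ in the tangent cone of $\mathcal Z_q$ at $p$. This means that $w=\lim(p_l-p)/t_l$ for some $p_l\in\mathcal Z_q$ and $t_l\downarrow0$.

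**Lemma 5 (Transversality).** *For almost every initial condition of (3) or (5), and every $T$ in the interval of existence, $w\ne0$ on $[0,T]$. Moreover, for some $c>0$,*
$$\operatorname{dist}\big((p,w)(\tau),\Gamma_q\big)\ge c\,|q|^{-r-1}\qquad\text{for all }\tau\le T,\ q\in\mathbb Z^r\setminus\{0\}.$$

*Proof.* We use two standard facts about sets definable in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions.

- A nonempty definable set $A$ satisfies $\dim(\bar A\setminus A)<\dim A$ [25].
- For a definable family of subsets of a bounded set, there is a constant $C$ such that every member of dimension at most $l$ is covered by $C\beta^{-l}$ balls of radius $\beta$, for all $\beta\le1$ [26, Chapter 5].

Work in a compact cube of an analytic chart, with $w$ bounded. There the sets $\Gamma_q$, with $q\in\mathbb R^r$ as parameter, form a definable family. For integer $q\ne0$, Assumption 2 and analyticity give $\dim\mathcal Z_q\le n-1$.

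The tangent cone at $x$ lies in the slice $t=0$ of the closure of $\{(t,w):t>0,\ x+tw\in\mathcal Z_q\}$. The latter set has dimension at most $n$, so the cone has dimension at most $n-1$. Thus $\dim\Gamma_q\le2n-2$. The set $\{w=0\}$ also has dimension $n\le2n-2$.

Let $n'$ be the dimension of the phase space, which is $2n$ for (3) and $2n+r$ for (5). In a compact part of the phase space, the states with $(p,w)\in\Gamma_q$ are covered by $C\beta^{2-n'}$ balls of radius $\beta$, uniformly in $q$.

Fix $T$ and a compact set, and consider solutions that stay in that set on $[0,T]$. Suppose that one comes within a small distance $\beta$ of $\Gamma_q$. Then at one of $O(1/\beta)$ grid times it is within $O(\beta)$ of one of the balls. By Grönwall's inequality backward in time, the initial conditions that share a grid time and a ball form a set of diameter $O(\beta)$. Hence all such initial conditions have total measure
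$$O(\beta^{-1}\cdot\beta^{2-n'}\cdot\beta^{n'})=O(\beta).$$
Take $\beta=c|q|^{-r-1}$ and sum over $q$. The total is $O(c)$, which tends to zero with $c$. The same argument handles $\{w=0\}$. Exhausting over countably many compact sets and horizons completes the proof. ∎

## Appendix C: Theoretical Results

**Proof of Theorem 1.** Let $z=(p,\dot p)$ be a solution of (3) that satisfies Lemma 5. Choose a compact neighborhood $\mathcal U$ of $z([0,T])$ on which $0<\|w\|<1$. Stop the iterates $z^t=(p^t,w^t)$ when they leave $\mathcal U$ or when $t=\lfloor T/\rho\rfloor$. By Lemma 4, the states before stopping are regular.

The increments of $z^t$ are $O(\rho)$. So every sequence of parameters has a subsequence along which $\rho$ times the stopping round converges to some $\tau_\infty$, and the stopped paths $z^{\lfloor\tau/\rho\rfloor}$ converge uniformly. The limit $\tilde z=(\tilde p,\tilde w)$ is Lipschitz, and (11) gives $\dot{\tilde p}=\tilde w$ on $[0,\tau_\infty]$. For $\tau<\tau_\infty$, put
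$$I(\tau)=\int_0^\tau\|\tilde z-z\|^2\,d\tau' .$$

*Step 1: resonances.* A subset of $\mathbb R$ has only countably many points that are isolated from the right. So, outside a countable set of times, $q\cdot\omega(\tilde p(\tau))=0$ implies $\tilde z(\tau)\in\Gamma_q$. Lemma 5 then gives $|q|^{-r-1}\le\|\tilde z(\tau)-z(\tau)\|/c$. Hence, at almost every time,
$$R(\tilde p)\le c^{-2}\|\tilde z-z\|^2\sum_{q\ne0}|q|^{-r-1}.$$
By Lemma 3(ii), every $G$ as in that lemma satisfies
$$\limsup\Big|\rho\sum_{t<\tau/\rho}(G-\langle G\rangle)\Big|\le C\,I(\tau). \tag{16}$$

*Step 2: equipartition.* Let $W=\sum_jh_j^{-1}(a_j-a_*\log a_j)$, with $a_*=a_*(\|w\|)$. Since $\rho=o(s)$, (11) gives
$$W^+-W=sG+o(s),\qquad G=\sum_j(a_j-a_*)\,2\cos^2\varphi_j\,f(X).$$
The function $W$ is bounded on regular states. Telescoping gives $\rho\sum_{t<\tau/\rho}G=O(\rho/s)+o(1)\to0$. By (9) and (16),
$$\limsup\ \rho\sum_{t<\tau/\rho}\|a^t-a_*\mathbf 1\|^2\le C\,I(\tau). \tag{17}$$

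*Step 3: the limit.* Sum the increments of $w^t$ in (11). Replace $B_0$ by its mean using (16). Then replace each $a_j$ in (12) by $a_*=4\mu$, using (17) and the Cauchy–Schwarz inequality. With $\mathcal V$ the first-order vector field of (3), and since $I$ is bounded,
$$\Big\|\tilde z(\tau)-z(0)-\int_0^\tau\mathcal V(\tilde z)\,d\tau'\Big\|\le C\sqrt{I(\tau)} .$$
The field $\mathcal V$ is Lipschitz on $\mathcal U$, so $\|\tilde z(\tau)-z(\tau)\|^2\le C\,I(\tau)$. Grönwall's inequality gives $\tilde z=z$ on $[0,\tau_\infty]$.

The point $z(\tau_\infty)$ is interior to $\mathcal U$. So eventually there is no exit, and $\tau_\infty=T$. All subsequential limits agree, which proves convergence of $z^t$. Both claims now follow from $\theta^t=p^t+\delta\xi^t$, because Lemma 4 bounds $\xi^t$.

*Step 4: sampling.* In Regime I, the bounds on the local-step remainders in Lemma 2 hold for each realization of the sample losses. So (13) holds for the conditional mean of $v^+$. The fluctuation $\nu^t$ of $v^{t+1}$ is an average of $S$ conditionally independent centered vectors. Each has norm $O(s\delta/\rho)=O(\varepsilon)$ and tangential part $O(s\delta^2/\rho)=O(\rho)$. Define
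$$J_j^0=0,\qquad J_j^{t+1}=(1-s)J_j^t+2v_j^t\,(e_j\cdot\nu^t),\qquad\beta=\big(\log(1/\rho)/S\big)^{1/3}\to0 .$$
Replace $a_j$ by $a_j-J_j$, also in the definition of regularity. Stop when regularity or one of the following bounds first fails:
$$\|\nu^t\|\le\beta\varepsilon,\qquad\|P\nu^t\|\le\beta\rho,\qquad|J_j^t|\le\beta. \tag{18}$$

With the noise set to zero after stopping, each $J_j^t$ is a sum of martingale differences, one per sampled client. Their squared bounds total at most $CS^{-1}\varepsilon^2\sum_{l\ge0}(1-s)^{2l}\le C/S$. By the Azuma–Hoeffding inequality, each bound in (18) fails in a given round with probability at most $Ce^{-cS\beta^2}$. Since $S\beta^2/\log(1/\rho)\to\infty$, a union bound over $T/\rho$ rounds shows that none fails, with probability tending to one.

On this event, the noise changes $p^+$ and $w^+$ by $o(\rho)$ and changes $A_j^+$ by $o(\varepsilon)$. It adds $2v_j(e_j\cdot\nu)+o(s)$ to the increment of the original $a_j$. It therefore adds only $sJ_j+o(s)=o(s)$ to the increment of $a_j-J_j$. So (6) and (11) hold for the corrected energies. Lemmas 3–4 and Steps 1–3 use nothing else about the iterates, and they apply unchanged. ∎

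**Proof of Theorem 2.** Now let $z=(p,w,a)$ be a solution of (5) that satisfies Lemma 5. Choose a compact neighborhood of $z([0,T])$ on which $w\ne0$ and all $a_j>0$. The iterates are regular until they leave it.

Since $s=\rho\,(1/\alpha+o(1))$, (11) has the form $z^{t+1}-z^t=\rho\,G+o(\rho)$. By (1) and (12), $\langle G\rangle$ is the vector field $\mathcal V$ of (5). Extract a limit $\tilde z$ of the stopped paths as above. Step 1 applies unchanged, and (16) gives
$$\Big\|\tilde z(\tau)-z(0)-\int_0^\tau\mathcal V(\tilde z)\,d\tau'\Big\|\le C\,I(\tau).$$
As in Step 3, $\tilde z=z$ and there is no exit.

Finally, $\theta_{i,K}-\theta^t=-s\nabla F_i(p^t)+o(s)$ and $\mathbb E_i\nabla F_i(p^t)=0$. Hence $\Delta_{\mathcal D}^t=s^2(V(p^t)+o(1))$. ∎

**Proof of Corollary 1.** Along (3), the function
$$\mathcal E=\Lambda(p)+\int_0^{\|\dot p\|}\frac{u\,du}{\mu(u)}\qquad\text{satisfies}\qquad\dot{\mathcal E}=-\frac{\gamma\|\dot p\|^2}{\mu(\|\dot p\|)}\le0 .$$
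By (2), the integral lies between $r$ and $r+\frac12$ times $\log\frac1{1-\|\dot p\|^2}$. So $p$ stays in $\Omega$, and $\|\dot p\|$ stays bounded away from one. The solution therefore exists for all time. By LaSalle's principle, its limit points satisfy $\dot p=0$ and $\operatorname{grad}\Lambda=0$.

For $w_0\ne0$, a minimizer of $\Lambda$ on $\Omega$ is interior and hence critical. If the critical point is unique, it is this minimizer and $p(\tau)\to p^\star$. Choose $T$ with $\|p(T)-p^\star\|\le\beta/2$ and apply Theorem 1. ∎

**Proof of Proposition 1.** At $p\in M_0$, the nonzero eigenvalues of $H$ are those of $\operatorname{diag}(c)\Sigma$, where $\Sigma=D\varrho\,D\varrho^\top\succ0$. Their $j$-th elementary symmetric function is $\sum_{|\mathcal I|=j}\det(\Sigma_{\mathcal I\mathcal I})\prod_{l\in\mathcal I}c_l$. Its lexicographically leading monomial is $c_1\cdots c_j$.

These $r$ polynomials are therefore algebraically independent, and their Jacobian determinant is nonzero almost everywhere. So preimages of null sets under them are null. Spectra that are repeated or resonant form a null set. By Fubini's theorem, for almost every $c$ the spectrum is simple and nonresonant at almost every $p$. The component of the simple-spectrum set containing such a point satisfies Assumption 2. ∎

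**Proof of Proposition 2.** As in Lemma 2, $\nabla F_i(y_{i,k})=O(\delta)$ and $P\nabla F_i(y_{i,k})=O(\delta^2)$. Hence $\Delta=\theta^+-\theta$ satisfies $\Delta=O(s\delta)$ and $P\Delta=O(s\delta^2)$. It follows that
$$\pi(\theta^+)-\pi(\theta)=(P+O(\delta))\Delta+O(\|\Delta\|^2)=O(s\delta^2).\qquad∎$$

**Proof of Proposition 3.** Write $\nabla^2F_i=U_iC_iU_i^\top$ with $C_i\succ0$, and put $C=\operatorname{diag}(C_1,\dots,C_N)$. Then $H=N^{-1}UCU^\top$. Its nonzero eigenvalues are those of the $r\times r$ matrix $N^{-1}CU^\top U$. Taking the logarithm of the determinant gives (4). ∎
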